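# How Much Memory Does a Kernel Machine Need? Tight Bounds for Support Vector Machines on Random Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features are often expected to release a kernel machine from its support vectors. With the doubly stochastic gradients of Dai et al., $t$ examples give squared error $O(1/t)$ using $O(t)$ stored numbers, whatever the input dimension. That guarantee needs a smooth loss, and the non-smooth case was left open. Can a support vector machine be trained as cheaply?

We show that no algorithm can do so, and we determine the memory required. On i.i.d. streams of $d$-bit inputs, reaching squared error $\epsilon$ from $\tilde O(1/\epsilon)$ examples takes

$$\tilde\Theta\big(\min\{1/\epsilon^{2},\ \sqrt d/\epsilon\}\big)\ \text{bits}$$

in the worst case over kernels, for fixed regularization and $d$ at least polylogarithmic in $1/\epsilon$. Smooth losses need only $\tilde O(\min\{1/\epsilon,\sqrt{d/\epsilon}\})$ bits. For the Gaussian kernel in high dimension, more data hardly helps: a learner needs nearly $1/\epsilon^2$ bits or $\exp(\epsilon^{-\Omega(1)})$ examples. The lower bounds are unconditional, and they hold even when the test points are announced in advance.

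## 1 Introduction

A kernel machine is usually thought of as a method that must remember its data. Is this a property of our algorithms, or of the learning problem? If the data can be partly forgotten, how much has to stay?

The direct approach is stochastic gradient descent in the reproducing kernel Hilbert space (RKHS) [2, 3]. It reaches squared error $O(1/t)$ after $t$ examples for every convex Lipschitz loss. It may also retain every example, at a cost of $td$ bits.

A second approach approximates the kernel by landmarks [4] or by random features [5]. Dai et al. [1] draw a fresh feature for each example and regenerate it from a seed when needed. They keep the $O(1/t)$ rate with $O(t)$ stored numbers, independently of $d$. Their proof requires a Lipschitz derivative of the loss, and they pose the extension to non-smooth losses as future work. This leaves out the support vector machine (SVM). Later analysis of their method treats the square loss [6].

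Existing lower bounds do not decide the matter. Cesa-Bianchi, Mansour and Shamir [7] restrict the number of kernel entries read, or the rank of an approximation, and find that the loss function matters. A learner with limited memory need not obey either restriction. Andoni et al. [8] and Dagan, Kur and Shamir [9] prove space bounds for linear prediction on worst-case streams. As noted in [8], linear SVMs on i.i.d. streams need only $O(d)$ space, and kernels are raised there as an open direction. Memory bounds for i.i.d. streams are known for other tasks, including parities [10, 11], high-precision regression [12] and sparse classifiers [13].

We determine the memory of kernel SVMs on i.i.d. streams up to logarithmic factors. The lower bounds rest on two observations:

(i) a learner with little memory perceives an inner product between two examples as if it were blurred by Gaussian noise, so fine oscillations in its distribution are exponentially hard to detect;

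(ii) the kink of the hinge loss detects these oscillations and passes them on to the solution.

The results have the following features.

**Generality.** The lower bounds allow any update rule, any form of predictor, unlimited computation and free random seeds.

**Tightness.** The optimal memory at the $O(1/t)$ rate is $\tilde\Theta(t\min\{t,\sqrt d\})$. For $d\le t^2$ this is a factor $\sqrt d$ less than storing the support vectors, and a factor $\sqrt d$ more than the budget of [1].

**A sharp threshold.** For the Gaussian kernel, $S$ bits of dimension-independent memory leave an error $\tilde\Omega(1/\sqrt S)$, even with any polynomial number of examples.

**Training costs more than storage.** An SVM solution can be stored in polynomially fewer bits than are needed to find it.

We first describe the model and the algorithm, and then state the guarantees. Complete proofs are in the appendix.

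## 2 Kernels, Seeds and Bounded Memory

Let $k$ be a positive definite kernel on $\mathcal X$ with RKHS $\mathcal H$, and write $\psi(x)=k(x,\cdot)$. As in [1], the target is

$$f_*=\arg\min_{f\in\mathcal H}R(f),\qquad R(f)=\mathbb E_{(x,y)\sim P}\,l(f(x),y)+\frac\nu2\|f\|^2 .$$

The SVM uses the hinge loss $l(u,y)=\max\{0,1-yu\}$. By strong convexity, any subgradient $G$ of $R$ at a function $f^\circ$ satisfies

$$\|f_*-f^\circ\|\le\|G\|/\nu. \tag{1}$$

An **$(n,S)$-learner** has a random seed $\omega$, independent of the data and free of charge. It reads $n$ i.i.d. examples and updates a state $M_i\in\{0,1\}^S$ by

$$M_i=F_i(M_{i-1},x_i,y_i,\omega).$$

It predicts with $\hat f(x)=F(x,M_n,\omega)$. The maps are arbitrary measurable functions, and may depend on $k$, $l$ and $\nu$. The learner's **error** is $\mathbb E\|\hat f-f_*\|^2_{L_2(P)}$, the criterion of [1, Section 6]. We say that inputs have $d$ bits if $|\mathcal X|\le2^d$.

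The seed supplies random features. For any kernel, a feature $\phi$ can be a centered Gaussian process with covariance $k$. If bounded features with $\mathbb E\,\phi_\omega(x)\phi_\omega(x')=k(x,x')$ are available, as in [1], they can be used instead. In that case $\phi$ is a sum of $(m+1)^3$ of them with random signs, divided by $(m+1)^{3/2}$, where $m$ is the number of landmarks below.

## 3 Kernel Machines with Residual Random Features

The algorithm stores a few inputs and applies random features only to what those inputs fail to explain. Given landmarks $z_1,\dots,z_m$, let

$$\Psi b=\sum_q b_q\psi(z_q),\qquad Q=(I+\Psi\Psi^*)^{-1},\qquad b(x)=(I+\Psi^*\Psi)^{-1}\Psi^*\psi(x).$$

Then $Q\psi(x)=\psi(x)-\Psi b(x)$ and $\|b(x)\|\le\|\psi(x)\|/2$. The *residual feature*

$$\phi^\perp(x)=\phi(x)-\sum_qb_q(x)\phi(z_q)$$

has covariance $\langle Q\psi(x),Q\psi(x')\rangle$. With $r$ independent features, put

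$$\Phi(x)=\Big((I-Q^2)^{1/2}\psi(x),\ r^{-1/2}\phi_1^\perp(x),\dots,r^{-1/2}\phi_r^\perp(x)\Big).$$

The first component lies in the span of the $\psi(z_q)$. Thus $\Phi(x)$ is a vector in $\mathbb R^{m+r}$, computable from the landmarks and the seed. Correcting a random feature by interpolation is known from Gaussian process sampling [14]. Removing a low-rank part before sampling is also the idea behind Hutch++ [15].

> **Algorithm 1.**
> 1. Store the first $m$ inputs as landmarks. Set $v_0=w_1=0$.
> 2. For each of the next examples $(x_i,y_i)$, $i=1,\dots,t$:
>    - Compute $l'(\langle w_i,\Phi(x_i)\rangle,y_i)\,\Phi(x_i)$, where $l'$ is a subgradient.
>    - Round each coordinate without bias to an adjacent multiple of $(m+r)^{-1/2}$, and add the result to $v_{i-1}$ to obtain $v_i$.
>    - Set $w_{i+1}=-v_i/(\nu i)$. If $\|v_i\|>t^2$, stop and return $\hat f=0$.
> 3. Return $\hat f(x)=\langle w_{t+1},\Phi(x)\rangle$.

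Only the landmarks, $v_i$ and a stop flag are kept between examples.

## 4 Theoretical Guarantees

We use two assumptions.

A. $k(x,x)\le1$ for all $x$.

B. $l(\cdot,y)$ is convex and 1-Lipschitz.

**Theorem 1 (Upper bound).** *Let $m\ge0$, $r\ge1$, $t\ge2$ and $N=(m+1)r$. Algorithm 1 uses $m+t$ examples and $md+O((m+r)\log(t(m+r)))$ bits. For every distribution and every $x$,*

$$\mathbb E|\hat f(x)-f_*(x)|^2\le\frac C{\nu^2}\Big(\frac1t+\frac1{\sqrt N}\Big).$$

*If $l'$ is $\beta$-Lipschitz, then $1/\sqrt N$ can be replaced by $(1+\beta/\nu)/N$. The constant $C$ is absolute for Gaussian features, and otherwise depends only on the bound on the features.*

**Theorem 2 (Gaussian kernel).** *There is an absolute constant $c>0$ with the following property. Consider the hinge loss, $0<\nu\le1/600$, and $k(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^{p+1}$. Suppose that $p\ge1/c$, $S\le cp$ and $2\le n\le e^{c\sqrt p}$. Then every $(n,S)$-learner has error at least*

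$$\frac c{\sqrt p\,\log n}$$

*on some distribution supported in the ball of radius 2.*

In Theorem 2 the memory is smaller than one example. Our main result also covers learners that can store many examples.

**Theorem 3 (Lower bound for $d$-bit inputs).** *Let $\epsilon$ be smaller than an absolute constant and let $0<\nu\le1/600$. Let $1\le K\le\epsilon^{-1/100}$, $\Lambda=K\log(1/\epsilon)$ and $d\ge\Lambda^{100}$. There is an explicit kernel on $d$-bit inputs, satisfying A, with the following property. If an $(n,S)$-learner for the hinge loss has $n\le K/\epsilon$ and error at most $\epsilon$ on every distribution, then*

$$S\ge\Lambda^{-100}\min\{1/\epsilon^2,\ \sqrt d/\epsilon\}.$$

**Proof sketch.** The stream contains *anchors*, drawn from a fixed hidden set, and fresh *probes*. The inner product of a probe with its anchor is a noisy linear measurement of a hidden vector $\alpha\in\mathbb R^J$, where $J\approx1/\epsilon$. The coordinates of $\alpha$ have a Gaussian density multiplied by $1+s\sin(L\alpha_j)$, for an unknown sign $s$. The SVM recovers $\alpha$, responds to the oscillation, and displays $s$ at one fixed test point.

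Now let $F(v)$ be the probability that a learner guesses $s=1$ when one coordinate of $\alpha$ equals $v$. We extend $F$ to the complex plane and show that small memory forces $|F(v+\mathrm iL)|\lesssim e^{L^2/4}$. Shifting a contour then bounds the advantage from that coordinate by $O(e^{-L^2/4})$. The growth estimate comes from the sharp Hausdorff–Young inequality, whose optimal constant is essential here. ∎

**Remarks.** The Fourier estimate (Lemma 4) is related to the anti-concentration results used for Gap-Hamming [16, 17]. Our argument needs the characteristic function to decay at almost exactly the Gaussian rate. The union bound over memory states is in the spirit of extractor arguments [11]. Hiding a non-Gaussian law along one direction follows [18, 19], and memory bounds for such testing problems appear in [20]. Spreading $\alpha$ by a Hadamard matrix is suggested by Forrelation [21]. The exponent 100 is not optimized.

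## 5 Memory and Statistics Trade-off

Fix $\nu\le1/600$. For a target value $N$ in Theorem 1, take $m=\lfloor\sqrt{N/d}\rfloor$ and $r=\lceil N/(m+1)\rceil$. The memory is then $\tilde O(\min\{N,\sqrt{dN}\})$. Error $\epsilon$ requires $N=O(\epsilon^{-2})$ in general, and $N=O(\epsilon^{-1})$ for smooth losses. Both choices use $O(1/\epsilon)$ examples.

**Table 1.** Bits for error $\epsilon$ from $\tilde O(1/\epsilon)$ examples, omitting logarithms.

| Method | Smooth loss | Hinge loss |
|---|---|---|
| Functional SGD [2, 3] | $d/\epsilon$ | $d/\epsilon$ |
| Doubly stochastic gradients [1] | $1/\epsilon$ | left open in [1] |
| Random features alone ($m=0$) | $1/\epsilon$ | $1/\epsilon^2$ |
| Algorithm 1 | $\min\{1/\epsilon,\sqrt{d/\epsilon}\}$ | $\min\{1/\epsilon^2,\sqrt d/\epsilon\}$ |
| Lower bound for all learners | | $\min\{1/\epsilon^2,\sqrt d/\epsilon\}$ |

**Dimension-independent memory.** Apply Theorem 2 with $p$ of order $S+\log^2n$. An $(n,S)$-learner that works in all dimensions has worst-case error

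$$\Omega\Big(\frac1{(\sqrt S+\log n)\log n}\Big).$$

With $t$ examples and $\tilde O(t)$ bits, the best possible rate for the Gaussian SVM is therefore $\tilde\Theta(t^{-1/2})$. It is attained by Theorem 1 with $m=0$. So the guarantee of [1] does not extend to the hinge loss, however the algorithm is changed. Moreover, for $0<a\le1$, reaching error $\epsilon$ with $\epsilon^{-2+a}$ bits takes $\exp(\Omega(\epsilon^{-a/2}))$ examples.

**Training versus storage.** Optimality gives $\nu f_*=\mathbb E[g(x,y)\psi(x)]$ for a function $|g|\le1$. Hence $f_*$ also solves the problem with label $g$ and the smooth loss $-gu$. By Theorem 1, every SVM solution has a seeded description of $\tilde O(\min\{1/\epsilon,\sqrt{d/\epsilon}\})$ bits with error $\epsilon$. This is polynomially less than the memory needed to learn it.

## 6 Discussion

Smoothness of the loss leaves the $O(1/t)$ rate of a regularized kernel machine unchanged, but it changes the memory polynomially. For the SVM, an optimal strategy keeps about $t/\sqrt d$ of the $t$ examples and spends a comparable number of bits on random features.

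Our results concern the distance to $f_*$ at fixed $\nu$, as in [1]. We have not optimized the dependence on $\nu$ or the running time. The kernel in Theorem 3 is built for the proof. Whether the Gaussian kernel requires $\sqrt d/\epsilon$ bits when $d\ll\epsilon^{-2}$ remains open, as does the exact trade-off in that range when examples are abundant.

# Appendix

## A Convergence Rate: Proof of Theorem 1

### A.1 Error due to the features

By optimality there is $g(x,y)\in-\partial l(f_*(x),y)$ with $\nu f_*=\mu:=\mathbb E_P[g\psi]$. In particular $|g|\le1$ and $|f_*|\le1/\nu$. Since $0\preceq Q\preceq I$,

$$\|Q\mu\|^2\le\langle\mu,Q\mu\rangle=\min_b\big(\|\mu-\Psi b\|^2+\|b\|^2\big).$$

Take $b_q=g(z_q,y_q)/(m+1)$, where $y_q$ is the label that came with $z_q$. Each of the two terms then has expectation at most $1/(m+1)$. Thus $V:=\|Q\mu\|^2+1/(m+1)$ satisfies $\mathbb EV\le3/(m+1)$.

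Define

$$w^\circ=\mathbb E_P[g\Phi]/\nu,\qquad e(x)=\langle w^\circ,\Phi(x)\rangle-f_*(x),\qquad Y_j=\mathbb E_P[g\phi_j^\perp].$$

Condition on the landmarks, and let $\mathbb E'$ average over the features. Then

$$\nu e(x)=\frac1r\sum_j\Big(Y_j\phi_j^\perp(x)-\mathbb E'[Y_j\phi_j^\perp(x)]\Big).$$

The variances of $\phi_j^\perp(x)$ and $Y_j$ are at most $1$ and $\|Q\mu\|^2$. Their $L_8$ norms are $O(1)$ and $O(\sqrt V)$. For Gaussian features this is immediate. For sums of $(m+1)^3$ bounded features it follows from Rosenthal's inequality, because each raw residual feature is $O(\sqrt{m+1})$. Expanding the fourth moment of the independent sum gives

$$(\mathbb E'e(x)^4)^{1/2}\le\frac{CV}{\nu^2r},\qquad\mathbb E'\|\Phi(x)\|^4\le C. \tag{2}$$

Let $w_*$ minimize $\mathbb E_P\,l(\langle w,\Phi(x)\rangle,y)+\frac\nu2\|w\|^2$, and write $\tilde f=\langle w_*,\Phi\rangle$. Then $\nu w_*=\mathbb E_P[\tilde g\Phi]$ with $\tilde g\in-\partial l(\tilde f(x),y)$. Therefore

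$$\nu\|w_*-w^\circ\|^2=\mathbb E_P[(\tilde g-g)(\tilde f-f_*)]-\mathbb E_P[(\tilde g-g)e].$$

The first term is nonpositive by convexity. In the smooth case it is at most $-\|\tilde g-g\|_{L_2(P)}^2/\beta$. Hence

$$\nu\|w_*-w^\circ\|^2\le2\|e\|_{L_2(P)},\qquad\text{and for smooth losses}\quad\nu\|w_*-w^\circ\|^2\le\tfrac\beta4\|e\|^2_{L_2(P)}. \tag{3}$$

### A.2 Error due to the data

Ignore the stopping rule for now. Given $\Phi$, the iterates are those of SGD with steps $1/(\nu i)$ on a $\nu$-strongly convex function. Each rounded vector has second moment at most $U=1+\mathbb E_P\|\Phi\|^2$. So does $\nu w_i$, which up to sign is an average of such vectors.

Lemma 1 of [3] states that this method has $\mathbb E\|w_t-w_*\|^2\le4G^2/(\nu^2t)$ when the stochastic subgradients have second moments at most $G^2$. Here $G^2=4U$.

Now write

$$\hat f(x)-f_*(x)=\langle w_{t+1}-w_*,\Phi(x)\rangle+\langle w_*-w^\circ,\Phi(x)\rangle+e(x).$$

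Apply the SGD bound and (3), then Cauchy–Schwarz under $\mathbb E'$ with (2), and finally $\mathbb EV\le3/(m+1)$. This gives both stated bounds.

By Markov's inequality the stopping rule is triggered with probability $O(1/t)$, which adds $O(1/(\nu^2t))$ to the error. The rule also ensures that each coordinate of $v_i$ fits in $O(\log(t(m+r)))$ bits. ∎

## B A Fourier Lemma

Let $\gamma_N$ denote the standard Gaussian measure on $\mathbb R^N$, and also its density. Write $\hat\mu(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}d\mu(x)$. The sharp Hausdorff–Young inequality [22] states that for $q\ge2$ and $q'=q/(q-1)$, the ratio $\|\hat f\|_q/\|f\|_{q'}$ of Lebesgue norms is maximized by $f=\gamma_N$.

**Lemma 4.** *Let $0<\eta\le1/10$ and $0<a^2\le\eta/2$. If a probability measure $\mu$ satisfies $d\mu/d\gamma_N\le e^{\eta^2N}$, then*

$$\gamma_N\big\{z:\ |\hat\mu(az)|>e^{-(1-10\eta)a^2N/2}\big\}\le2e^{-4\eta^2N}.$$

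*Proof.* Let $f$ be the Lebesgue density of $\mu$. Put $q=a^{-2}$ and $\lambda=1/(q-1)\le\eta$, so that $q'=1+\lambda$. Direct calculation gives

$$\|\hat\gamma_N\|_q^q=(2\pi a^2)^{N/2},\qquad\|\gamma_N\|_{q'}^q=(2\pi)^{-N/2}(1+\lambda)^{-N/(2\lambda)}\ge(2\pi e)^{-N/2}.$$

By monotonicity of moments and $\log(1+\eta)\ge\eta-\eta^2/2$,

$$\|f\|_{q'}^q=(\mathbb E_\mu f^\lambda)^{1/\lambda}\le\Big(\int f^{1+\eta}\Big)^{1/\eta}\le e^{\eta(1+\eta)N}(2\pi)^{-N/2}(1+\eta)^{-N/(2\eta)}\le(2\pi e)^{-N/2}e^{2\eta N}.$$

Hausdorff–Young and a change of variables now give

$$\int|\hat\mu(az)|^q\,dz\le(2\pi)^{N/2}e^{2\eta N}.$$

By Markov's inequality, the set in the lemma has Lebesgue volume at most $(2\pi e)^{N/2}e^{-3\eta N}$.

Where $\|z\|^2\ge(1-4\eta)N$, the Gaussian density is at most $(2\pi e)^{-N/2}e^{2\eta N}$. That part of the set therefore has measure at most $e^{-\eta N}$. The remaining ball has measure at most $e^{-4\eta^2N}$, by the chi-square tail bound. ∎

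## C The Gaussian Kernel: Proof of Theorem 2

Put $L^2=C_0\log n$ and $\kappa^2=\kappa_0/\sqrt p$. We choose $C_0$ large, then $\kappa_0$ small, then $c$ small. Write $\bar x=x/\|x\|$.

The feature map factors as $\psi(u,x)=\psi_1(u)\otimes\psi_p(x)$ on $\mathbb R\times\mathbb R^p$. Let

$$\chi_0=\tfrac12(\psi_1(\kappa)+\psi_1(-\kappa)),\qquad\chi_1=\tfrac12(\psi_1(\kappa)-\psi_1(-\kappa)),\qquad\Psi_j=\chi_j\otimes\mathbb E_{\xi\sim\gamma_p}\psi_p(\bar\xi).$$

The functions $\chi_0$ and $\chi_1$ are orthogonal, and $\|\Psi_1\|\le\kappa$. Define $A$ by $A\|\Psi_0\|^2=1+e^{-1-\kappa^2/2}$. Then $A\to e+1$ as $p\to\infty$.

Given $z\sim\gamma_p$ and $s\in\{-1,0,1\}$, an example is generated as follows.

- With probability $\nu$, it is the anchor $(0,\bar z)$ with label $-1$.
- With probability $2A\nu$, it is a probe $X=(\kappa\sigma,\bar\xi)$ with label $+1$. Here $(\sigma,\xi)$ has density $1+s\sigma\sin(L\rho)$, where $\rho=\langle z,\xi\rangle/\sqrt p$. The density is relative to a uniform sign and an independent standard Gaussian, whose expectation we denote by $\mathbb E_0$.
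- Otherwise it is one of the points $(\pm2,0)$, chosen uniformly, with an independent uniform label. Each of these points has mass at least $1/4$.

### C.1 The solution reveals the sign

Suppose $s=\pm1$ and $\|z\|^2/p\in[1/2,2]$. Two integrations by parts give

$$\int_0^\infty\sin(L'v)\gamma_1(v)\,dv=\gamma_1(0)/L'+O(1/L'^2).$$

Hence $I=\mathbb E_0[\mathbf 1\{\rho>0\}\sin(L\rho)]$ is positive and of order $1/L$. Consider the candidate

$$f^\circ=A\Psi_0-\psi(0,\bar z)+b\Psi_1,\qquad b=2AsI.$$

At the anchor $f^\circ>-1$, and at $(\pm2,0)$ we have $|f^\circ|<1$. By rotation invariance, at a probe

$$f^\circ(X)-1=-e^{-1-\kappa^2/2}\big(e^{\langle\bar z,\bar\xi\rangle}-1\big)+\sigma b\|\Psi_1\|^2.$$

So the hinge is active exactly when $\langle\bar z,\bar\xi\rangle>\theta_\sigma:=\log(1+\sigma b')$, for a number $b'=O(\kappa^2/L)$. Put

$$G=\mathbf 1\{\langle\bar z,\bar\xi\rangle>\theta_\sigma\}\,(1+s\sigma\sin(L\rho)).$$

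A subgradient of $R/\nu$ at $f^\circ$ is then $A\Psi_0+b\Psi_1-2A\,\mathbb E_0[G\psi(X)]$.

On the sphere, the integral operator with kernel $\langle u,u'\rangle^j$ has norm at most $1/p$ for each $j\ge1$. For $j=1$ this is direct. For $j\ge2$ it follows from Schur's test, since $\mathbb E|\langle u,u'\rangle|^j\le1/p$. Expand the exponential kernel and apply this bound to $G$, centered in $\xi$ for each $\sigma$. We obtain

$$\big\|\mathbb E_0[G\psi(X)]-\mathbb E_0[G]\Psi_0-\mathbb E_0[\sigma G]\Psi_1\big\|=O(p^{-1/2}).$$

The variable $\langle\bar z,\bar\xi\rangle$ has density $O(\sqrt p)$. This lets us evaluate the two coefficients.

- If $\theta_\sigma$ were $\sigma b'$, the symmetry $(\sigma,\xi)\mapsto(-\sigma,-\xi)$ would give $\mathbb E_0G=1/2$. Since $\theta_\sigma-\sigma b'=O(1/p)$, we have $\mathbb E_0G=1/2+O(p^{-1/2})$.
- If $\theta_\sigma$ were $0$, we would have $\mathbb E_0[\sigma G]=sI$. Hence $\mathbb E_0[\sigma G]=sI+O(\kappa_0/L)$.

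By (1), $\|f_*-f^\circ\|=O(\kappa_0\kappa/L+p^{-1/2})$. Since $L\le\sqrt{C_0c}\,p^{1/4}$, our choice of constants makes this an arbitrarily small multiple of $\kappa/L$.

On the other hand, $f^\circ(2,0)-f^\circ(-2,0)=2b\,e^{-5/2-\kappa^2/2}\sinh(2\kappa)$. Thus, for an absolute constant $c_1>0$,

$$s\,\big(f_*(2,0)-f_*(-2,0)\big)\ge c_1\kappa/L. \tag{4}$$

### C.2 The learner misses the sign

Fix the seed. For each time, state $M$, sign $\sigma$ and next state $M'$, consider the set of $\xi$ whose probe takes $M$ to $M'$. There are at most $2n4^S$ such sets, and they do not depend on $z$. Call a set $E$ heavy if $\gamma_p(E)\ge e^{-p/400}$.

Apply Lemma 4 with $\eta=1/20$ and $a=L/\sqrt p$ to the Gaussian measure conditioned on each heavy set. Except with probability $4n4^Se^{-p/100}$ over $z$, all heavy sets satisfy

$$|\mathbb E_0[\mathbf 1_E\sin(L\rho)]|\le e^{-L^2/4}\gamma_p(E).$$

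For such $z$, every transition law under $s=\pm1$ is within total variation $e^{-L^2/4}+2^Se^{-p/400}$ of the one under $s=0$. Summing over the $n$ steps, the laws of $M_n$ under $s=1$ and $s=-1$ are within $1/10$.

Take $s$ uniform in $\{\pm1\}$. With probability at least $1/3$, (4) holds while $s(\hat f(2,0)-\hat f(-2,0))\le0$. On this event the squared $L_2(P)$ error is at least $c_1^2\kappa^2/(8L^2)$. Averaging over the seed, some pair $(z,s)$ has error $\Omega(1/(\sqrt p\log n))$. ∎

## D Inputs of $d$ Bits: Proof of Theorem 3

All asymptotic statements are for $\epsilon\to0$, uniformly in the other parameters. A learner can ignore examples, so we assume $n=\lfloor K/\epsilon\rfloor$. Let $L=\log(1/\epsilon)$, let $J$ be the largest power of 4 not exceeding $1/(\epsilon L^5)$, and set

$$\eta=\Lambda^{-6},\qquad p=\big\lfloor\min\{d/L^2,\ \eta^4J^2\}\big\rfloor,\qquad D=\lceil LJ/\sqrt p\rceil,\qquad\delta=\frac1{D\sqrt p}.$$

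The hypotheses imply

$$p\ge\eta^{-4},\quad\frac L{\eta^2}\le D\le n,\quad\frac1{2LJ}\le\delta\le\frac1{LJ},\quad\frac{\eta n}J\le\frac1{30},\quad\eta^5J\ge\epsilon^{-1/2},\quad\frac{nL^2}J\le\epsilon^{-1/50}. \tag{5}$$

They also give $\eta^5Dp/2\ge\Lambda^{-100}\min\{\epsilon^{-2},\sqrt d/\epsilon\}$. It therefore suffices to rule out $S\le\eta^5Dp/2$.

Let $H$ be the $J\times J$ tensor power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$. It is orthogonal, its entries are $\pm J^{-1/2}$, and each row $H_i$ sums to 1.

For $s=\pm1$, let $\pi_s$ have density $(1+s\sin(Lv))\gamma_1(v)$. It is sub-Gaussian with an absolute constant and has mean $sLe^{-L^2/2}$. Draw independently

$$\alpha\sim\pi_s^{\otimes J},\qquad z_1,\dots,z_D\sim\gamma_p.$$

### D.1 An auxiliary convex problem

For $x\in\mathbb R^p$, let $[x]=x/\sqrt p$ if $\|x\|\le2\sqrt p$, and $[x]=0$ otherwise. Let

$$\Gamma(v)=\tfrac14\big(v+L^{-1}\sin(Lv)\big)\quad\text{for }|v|\le L,$$

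extended continuously by constants. This function is odd, and $0\le\Gamma'\le1/2$.

The variable is $w=(u_1,\dots,u_D,a,b)\in(\mathbb R^p)^D\times\mathbb R^J\times\mathbb R$. We define three random vectors $v_1,v_2,v_3$ and three convex functions. Unspecified coordinates are zero, and the indices $c\in[D]$ and $i,j\in[J]$ are independent and uniform.

1. **Anchor.** The vector $v_1$ has $[z_c]$ in position $u_c$. Let $h_1(\rho)=-\rho$.
2. **Probe.** Draw $x\sim\mathcal N((H\alpha)_i\,z_c/\sqrt p,\ I_p)$. The vector $v_2$ has $[x]$ in position $u_c$ and $-H_i$ in position $a$. Let $h_2'(\rho)$ be $J\rho$ clipped to $[-1,1]$.
3. **Check.** The vector $v_3$ has $e_j$ in position $a$ and $-J^{-1/2}$ in position $b$. Define $h_3$ by $h_3'\big(\delta(v-\Gamma(v))/2\big)=J\delta\,\Gamma(v)$ for $v\in\mathbb R$.

Each vector has norm at most 3. Each $h_q'$ is nondecreasing, bounded by 1 in absolute value, and $2J$-Lipschitz. Put

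$$R_0(w)=\tfrac12\|w\|^2+\sum_{q=1}^3\mathbb E\,h_q(\langle w,v_q\rangle).$$

**Lemma 5.** *With probability $1-o(1)$ over $(z,\alpha)$, there is $w^\circ=(u^\circ,a^\circ,b^\circ)$ with*

$$\|w^\circ\|=o(1),\qquad sb^\circ\ge\frac{\delta\sqrt J}{20L},\qquad\|\nabla R_0(w^\circ)\|=o\Big(\frac{\delta\sqrt J}L\Big).$$

*Proof.* The map $\tau\mapsto\mathbb E_{v\sim\pi_s}\Gamma(v-2\tau)$ is nonincreasing and 1-Lipschitz. Its value at zero is

$$s\,\mathbb E_{\gamma_1}[\Gamma(v)\sin(Lv)]=s(1+o(1))/(8L).$$

Its fixed point $\tau$ therefore satisfies $1/(20L)\le s\tau\le1/L$. Let $\Gamma_j=\Gamma(\alpha_j-2\tau)$ and $\lambda_j=(\alpha_j+\Gamma_j)/2$, and take

$$u_c^\circ=[z_c]/D,\qquad a^\circ=\delta(\alpha-\lambda),\qquad b^\circ=\delta\sqrt J\,\tau.$$

Write $\Delta_c=\|z_c\|^2/p-1$. With probability $1-o(1)$,

$$\max_c|\Delta_c|\le\eta,\qquad\|\alpha\|\le2\sqrt J,\qquad\|H\alpha\|_\infty,\|H\lambda\|_\infty\le\frac L4,\qquad\Big|\frac1J\sum_j\Gamma_j-\tau\Big|\le\frac L{\sqrt J}.$$

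The first bound is a chi-square tail estimate, and the second and fourth follow from Chebyshev's inequality. For the third, each of $\alpha$ and $\lambda$ has i.i.d. sub-Gaussian coordinates with bounded mean, and each $H_i$ is a unit vector with sum 1.

Assume these bounds. Then $\|w^\circ\|=O(D^{-1/2}+J^{-1/2})=o(1)$. We estimate the gradient in each group of coordinates.

*The $u$ coordinates.* The anchors cancel the regularizer. Given $c$, every unit vector $e$ satisfies $\mathbb E|\langle e,x\rangle|\le4$. So the probes contribute norm at most $4/(D\sqrt p)=4\delta$ to each $u_c$, and $4\delta\sqrt D$ in total.

*The $b$ coordinate.* On check $j$ we have $\langle w^\circ,v_3\rangle=\delta(\alpha_j-2\tau-\Gamma_j)/2$, so $h_3'=J\delta\Gamma_j$. The derivative in $b$ is $\delta\sqrt J(\tau-J^{-1}\sum_j\Gamma_j)$, which has size at most $\delta L$.

*The $a$ coordinates.* Let $\xi$ be a probe $x$ minus its mean. Unless $x$ is truncated,

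$$\langle w^\circ,v_2\rangle=\delta\Big((H\lambda)_i+\Delta_c(H\alpha)_i+\langle z_c,\xi\rangle/\sqrt p\Big).$$

Except with probability $e^{-\Omega(L^2)}$, there is no truncation and this value is at most $\delta L\le1/J$ in size. In that range $h_2'$ is linear. Since $\mathbb EH_iH_i^\top=I/J$, the probes contribute $-\delta(\lambda+\bar\Delta\alpha)$, where $\bar\Delta$ is the average of the $\Delta_c$. By Cauchy–Schwarz, the exceptional event changes this by at most $J^{-2}$ in norm.

The regularizer contributes $\delta(\alpha-\lambda)$, and the checks contribute $\delta(\Gamma_j)_j$. As $2\lambda_j=\alpha_j+\Gamma_j$, the total has norm at most $2\eta\delta\sqrt J+J^{-2}$.

By (5), each of the three bounds is $o(\delta\sqrt J/L)$. ∎

### D.2 Realization as an SVM

For each $q$, let $Y\in[-1,1]$ have distribution function $(1+h_q'(\rho))/2$ on $(-1,1)$, with the remaining mass at the endpoints. Then $\mathbb E\,\mathrm{sign}(\rho-Y)=h_q'(\rho)$ for $|\rho|<1$, and $Y$ has density at most $J$ on $(-1,1)$. Its law does not depend on $(s,z,\alpha)$.

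We specify inputs by their feature vectors, which have one extra leading coordinate. The kernel is the inner product of these vectors. The distribution $P_{z,\alpha}$ is the following mixture.

- For each $q=1,2,3$, with probability $32\nu$: the vector $\big((1-\sigma Y)/14,\ \sigma v_q/4\big)$ with label $+1$. Here $\sigma$ is a uniform sign, and $\sigma,Y,v_q$ are independent.
- With probability $200\nu$: the vector $(1/14,0)$ with label $+1$.
- With the remaining probability, at least $1/2$: the vector $x_0=(0,e_b/4)$ with a uniform label, where $e_b$ is the unit vector of coordinate $b$.

Finally, round $Y$ and the coordinates of $[x]$ and $[z_c]$ to multiples of $J^{-4}$. Since $p\le J^2$, this moves each vector by $O(J^{-3})$. An input is now described by $O(p\log J)\le d$ bits, and all feature vectors have norm at most 1. The input space and the kernel do not depend on $(s,z,\alpha)$.

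**Lemma 6.** *On the event of Lemma 5, $s\,f_*(x_0)\ge\sqrt{\epsilon L}/80$.*

*Proof.* Parametrize the weight vector as $(14w_0,4w)$, and evaluate at $w_0=1$, $w=w^\circ$. First ignore the rounding.

An example of the first kind has prediction $1+\sigma(\rho-Y)$, where $\rho=\langle w^\circ,v_q\rangle=o(1)$. Averaged over $\sigma$ and $Y$, its hinge gradient in $w$ is $\frac12h_q'(\rho)v_q$. The point $x_0$ has prediction $b^\circ\in(-1,1)$ and contributes nothing. So the gradient of the SVM objective in $w$ is $16\nu\nabla R_0(w^\circ)$.

Rounding changes whether a hinge is active with probability $O(J^{-2})$. It therefore changes this subgradient by $O(\nu J^{-2})$.

In $w_0$, the regularizer contributes $196\nu$, and examples of the first kind contribute a number in $[-192\nu,0]$. The example $(1/14,0)$ sits at its kink and contributes the whole interval $[-200\nu,0]$. Hence the $w_0$ component of the subgradient can be chosen to be zero.

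By (1), $|f_*(x_0)-b^\circ|\le\|\nabla R_0(w^\circ)\|+O(J^{-2})$. Therefore

$$s\,f_*(x_0)\ge\frac{\delta\sqrt J}{40L}\ge\frac1{80L^2\sqrt J}\ge\frac{\sqrt{\epsilon L}}{80}.\qquad∎$$

### D.3 Small memory cannot detect the sign

**Lemma 7.** *Let $S\le\eta^5Dp/2$. If $T\in\{0,1\}$ is a function of the seed and the final state, then $|\Pr(T=1\mid s=1)-\Pr(T=1\mid s=-1)|=o(1)$.*

*Proof.* **Step 1: blocks.** The *schedule* consists of the kind, indices, $\sigma$, $Y$ and label of every example. It is independent of $(s,z,\alpha)$. Given the schedule, the stream is a function of $z$ and the Gaussian probe vectors $x_t$, where $t$ now indexes time.

Cut the stream into consecutive blocks of length $B=\lceil\eta^2D\rceil$, the last possibly shorter. Call a probe *isolated* if no other anchor or probe in its block has the same index $c$. A probe fails to be isolated with probability at most $B/D\le2\eta^2$. So, except with probability $2\eta$, at most $\eta n$ probes are not isolated. Fix such a schedule, and fix the seed.

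Call a probe *clean* if it is isolated and its block contains at least $\eta B$ isolated probes. If there are $n_P$ probes, of which $n_C$ are clean, then

$$n_C\ge n_P-3\eta n.$$

**Step 2: one coordinate at a time.** Let $\mathcal Z$ be the event $\max_c\|z_c\|^2\le(1+\eta)p$, which has probability $1-o(1)$. It suffices to compare the expectations of $T\mathbf 1_{\mathcal Z}$.

Change the laws of $\alpha_1,\dots,\alpha_J$ from $\pi_{-1}$ to $\pi_1$, one at a time. At step $j$, condition on the other coordinates. Except with probability $e^{-\Omega(L^2)}$, they satisfy

$$\max_i\Big|\sum_{j'\ne j}H_{ij'}\alpha_{j'}\Big|\le L/2.$$

Assume this, and set $F(v)=\mathbb E[T\mathbf 1_{\mathcal Z}\mid\alpha_j=v]$. The change at step $j$ is

$$2\int F(v)\sin(Lv)\gamma_1(v)\,dv.$$

We will show that it is $O(e^{-L^2/4})$. Since $Je^{-\Omega(L^2)}=o(1)$, this proves the lemma.

**Step 3: shifting the contour.** Let probe $t$ have indices $(c_t,i_t)$, and put $\varsigma_t=\sqrt JH_{i_tj}\in\{\pm1\}$. Under $\alpha_j=v$, write

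$$x_t=\theta_tz_{c_t}/\sqrt p+\xi_t,\qquad\theta_t=(H\alpha)_{i_t}.$$

The Gaussian likelihood ratio gives, for real $h$,

$$F(v+h)=\mathbb E_v\Big[T\mathbf 1_{\mathcal Z}\prod_t\exp\Big(\frac{h\varsigma_t\langle z_{c_t},\xi_t\rangle}{\sqrt{Jp}}-\frac{h^2\|z_{c_t}\|^2}{2Jp}\Big)\Big]. \tag{6}$$

Since $z$ is bounded on $\mathcal Z$, this extends $F$ to an entire function, and (6) holds for complex $h$. In particular $|F(v+\mathrm iy)|\le e^{ny^2/J}$. Cauchy's theorem then yields

$$\int F(v)e^{\mathrm iLv}\gamma_1(v)\,dv=e^{-L^2/2}\int F(v+\mathrm iL)\gamma_1(v)\,dv. \tag{7}$$

By (5), the range $|v|>\sqrt J$ contributes at most $2e^{-J/2}e^{nL^2/J}=o(1)$ to the last integral. It remains to prove

$$|F(v+\mathrm iL)|\le e^{L^2/4}+o(1)\qquad\text{for }|v|\le\sqrt J. \tag{8}$$

Fix such a $v$. Then $|\theta_t|\le L$ for all $t$.

**Step 4: conditioning on the states.** For each clean probe, split its noise into two independent standard Gaussian parts:

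$$x_t=g_t+\sqrt{1-\eta}\,\xi_t'',\qquad g_t=\theta_tz_{c_t}/\sqrt p+\sqrt\eta\,\xi_t'.$$

Let $\mathcal G$ be generated by $z$, the probes that are not clean, all the $g_t$, and the states at block boundaries. Then $T\mathbf 1_{\mathcal Z}$ is $\mathcal G$-measurable.

Consider a block with clean probes. Concatenate their vectors $\xi_t''$ into $\Xi\in\mathbb R^N$, and their vectors $\varsigma_tz_{c_t}$ into $Z\in\mathbb R^N$. By isolation, $Z$ is standard Gaussian. Also $N\ge\eta Bp\ge\eta^3Dp$, so $S\le\eta^2N/2$.

The block's *side data* are its anchors, its probes that are not clean, and its $g_t$. The side data and a pair of states $(M,M')$ determine the set $E\subseteq\mathbb R^N$ of values of $\Xi$ that take $M$ to $M'$ across the block.

Before we condition on the states, the vectors $\Xi$ of different blocks are independent standard Gaussians, independent of the other generators of $\mathcal G$. Fixing the boundary states imposes one separate constraint on each of them. Hence, given $\mathcal G$, they remain independent, and each has law $\mu_E=\gamma_N(\cdot\mid E)$ for its realized set $E$.

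Let $a^2=(1-\eta)L^2/(Jp)$, which is at most $\eta/2$. Call the block *good* if its realized set satisfies

$$|\hat\mu_E(aZ)|\le e^{-(1-10\eta)a^2N/2}.$$

**Step 5: blocks are good with overwhelming probability.** Given the side data and the incoming state, the possible outgoing states partition $\mathbb R^N$ into at most $2^S$ sets. So the realized set has measure below $e^{-\eta^2N}$ with probability at most $2^Se^{-\eta^2N}\le e^{-\eta^2N/2}$.

Let $\mathcal B$ be the event that some pair $(M,M')$ gives a set of measure at least $e^{-\eta^2N}$ that violates the goodness inequality. This event depends only on $Z$ and the side data.

By isolation, the block's anchors and its probes that are not clean are independent of $Z$ and of the block's $g_t$. Consider the reference law in which $g_t=\sqrt\eta\,\xi_t'$. Under it, $Z$ is independent of all the side data. Lemma 4 and a union bound over pairs of states give

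$$\Pr\nolimits_{\rm ref}(\mathcal B)\le2\cdot4^Se^{-4\eta^2N}\le2e^{-3\eta^2N}.$$

The likelihood ratio of the true law of $(Z,\text{side data})$ to the reference law has second moment

$$\prod_t\Big(1-\frac{2\theta_t^2}{\eta p}\Big)^{-p/2}\le e^{\eta^2N}.$$

Here the product is over the block's clean probes, and we used $2L^2/(\eta p)\le\eta^2$. By Cauchy–Schwarz, $\Pr(\mathcal B)\le\sqrt2\,e^{-\eta^2N}$.

Thus all blocks with clean probes are good, except with probability $3n\,e^{-\eta^5Dp/2}$.

**Step 6: cancellation.** Put $h=\mathrm iL$ in (6) and condition on $\mathcal G$. On $\mathcal Z$, the real exponential factors have product at most $\exp((1+\eta)n_PL^2/(2J))$. The phases that are not $\mathcal G$-measurable have conditional expectation $\prod_{\rm blocks}\hat\mu_E(aZ)$.

When all blocks are good, this product has modulus at most $\exp(-(1-11\eta)n_CL^2/(2J))$. Otherwise its modulus is at most 1. Therefore

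$$|F(v+\mathrm iL)|\le\exp\Big(\frac{L^2}{2J}\big[(1+\eta)n_P-(1-11\eta)n_C\big]\Big)+3n\,e^{nL^2/J}e^{-\eta^5Dp/2}.$$

The bracket is at most $15\eta n\le J/2$. The second term is $o(1)$, by (5) and $Dp\ge J$. This proves (8), and (7) completes the proof. ∎

### D.4 Conclusion

Suppose a learner with $S\le\eta^5Dp/2$ has error at most $\epsilon$ on every distribution. The point $x_0$ has mass at least $1/2$, so $\mathbb E|\hat f(x_0)-f_*(x_0)|^2\le2\epsilon$ under every $P_{z,\alpha}$.

By Lemmas 5 and 6 and Markov's inequality, the sign of $\hat f(x_0)$ equals $s$ with probability $1-o(1)$, for each value of $s$. This contradicts Lemma 7 with $T=\mathbf 1\{\hat f(x_0)>0\}$, and proves Theorem 3. ∎
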